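# Minimax Invariant Selection by Competitive Spike-and-Slab Posteriors in a Gaussian Model with Known Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian environment invariant regression (BEIR), due to Zhang, Shen and Zhang, selects the causes of a response by letting each predictor compete between an invariant and a spurious role. Its selection theorem requires a bounded number $E$ of environments, a dimension $p$ no larger than the sample size $N$, and a minimum signal for every spurious predictor. We remove these restrictions in the same Gaussian model, which has independent causes and known noise variances.

We assume comparable noise variances across environments, a signal-to-noise ratio bounded above and below, and at least a constant multiple of $\ell=\log(pN)$ observations per environment. Let $\kappa$ bound the direct effect of the causes on a spurious predictor, relative to their effect through the response. For $\kappa$ below an explicit threshold in $(1/2,1)$, BEIR with a calibrated inclusion probability recovers the minimal invariant set once $\beta_{\min}^2\gtrsim(\ell+\sqrt{E\ell})/N$. Above the threshold it can be inconsistent, so the original theorem needs a correction. A tempered and screened posterior keeps this rate for every fixed $\kappa<1$. With unrestricted spurious coefficients, it succeeds once $\beta_{\min}^2\gtrsim\sqrt{\ell/N}$. For equal sample sizes and $\log N=O(\log p)$, these rates are minimax for $0<\kappa<1$ and $\kappa\ge1$, respectively.

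## 1 Introduction

Studies that combine several hospitals or experimental conditions often record many variables and few subjects per site. Some variables drive the response through a mechanism common to all sites. Others are consequences of the response, and many are unrelated to it. Invariant learning aims to find the first group.

Consider a biomarker that a disease raises and that the causes of the disease directly suppress. If the two effects cancel, the marker is uncorrelated with the causes but correlated with the disease. It then looks like one more independent cause. We ask how much cancellation a Bayesian selection procedure can tolerate, and how weak a cause it can detect.

### 1.1 Related work

Invariant prediction originates with Peters, Bühlmann and Meinshausen [2]. Fan et al. [3] prove high-dimensional selection consistency for a penalized least squares method. Recent work gives mixed-integer formulations [4] and sparse generalized linear versions [5], and Wu et al. [6] prove posterior consistency for a Bayesian formulation. These results cover more general predictors than ours, but need heterogeneity for identification. For $s$ causes, the guarantee in [5] also asks for order $s\log(p/s)/\beta_{\min}^2$ observations in every environment.

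The closest work is that of Zhang, Shen and Zhang [1], who introduced the model, working likelihood and prior studied here. Their Theorem 2 assumes known noise variances and the following conditions.

- Every environment holds a fixed fraction of the sample, so $E$ is bounded.
- All Gram submatrices are well conditioned, so $p\le N$.
- Every invariant and every spurious predictor has squared signal at least of order $\log N/N$.
- The direct effects of the causes on a spurious predictor are at most a constant times the effect of the response on it.

The theorem asserts that the true set has posterior mass $1-O(N^{-c})$, except on an exponentially unlikely event. Irrelevant predictors are removed in a second stage, and a one-step high-dimensional procedure is left open.

Known or equal noise variances identify Gaussian causal graphs [7, 8], with sample complexities studied in [9, 10]. For in-degree $d$ and smallest edge $b$, the upper bound of Daskalakis, Kandiros and Yao [10] contains the term $b^{-4}d\log(p/d)$, and their lower bound contains $b^{-4}\log p$. Lou, Hu and Li [11] obtain a similar fourth power from star graphs. Our fourth-power lower bound is of this known kind. In our smaller model we attain it without the factor $d$, and we determine when it improves to $b^{-2}$. Path cancellation in neighborhood selection is studied in [12].

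Rates containing $\sqrt{E\log p}$, and the random-sign mixtures behind them, are familiar from signal detection [13] and multi-task selection [14]. Our final summation of posterior ratios is standard; see [15].

### 1.2 Our approach: calibrating the competition

We integrate out the coefficients and write BEIR as a subset regression in which each included predictor pays the evidence for its spurious role. Centering that evidence shows how to choose the inclusion probability. The main difficulty is that many spurious predictors can jointly imitate omitted causes. We construct a dual vector that reduces this joint problem to one inequality per predictor. It requires no bound on the strength of the spurious predictors or on the condition number of the full design.

The table summarizes the results for the Gaussian model with known, comparable noise variances and signal-to-noise ratio in $[1/K,K]$. It assumes equal sample sizes $N/E\gtrsim\log p$ and $\log N=O(\log p)$. The function $\kappa^*$ is defined in (3).

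| Dependence ratio | Calibrated BEIR | Minimax order of $\beta_{\min}^2$ |
|---|---|---|
| $0<\kappa<\kappa^*(1/K)$ | attains the minimax order | $(\log p+\sqrt{E\log p})/N$ |
| $\kappa^*(1/K)<\kappa<1$ | can be inconsistent | $(\log p+\sqrt{E\log p})/N$ |
| $1\le\kappa\le\infty$ | can be inconsistent | $\sqrt{\log p/N}$ |

Our refined posterior attains the minimax order in every row. Irrelevant predictors are allowed throughout, and no minimum spurious signal is needed.

### 1.3 Organization

Section 2 gives the model, and Section 3 derives the posterior. Section 4 contains the guarantee for BEIR and shows that its threshold is sharp. Section 5 presents the refinement and the lower bounds. Section 6 concludes. All proofs are in the supplementary materials that follow.

## 2 Problem Setup

### 2.1 The multi-environment model

Environment $e\in[E]$ supplies $n_e$ observations of $(x,y)\in\mathbb R^p\times\mathbb R$, where $p\ge2$. All observations are independent, and $\mathcal D$ denotes the data. Put $N=\sum_en_e$, $w_e=n_e/N$ and $n_{\min}=\min_en_e$. Following the theory section of [1], in environment $e$,

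$$
\begin{aligned}
x_k&=\xi_k &&(k\in I_0),\\
y&=x_{I_0}^T\beta+\varepsilon,\\
x_j&=g_j+\xi_j,\qquad g_j=\alpha_{je}y+x_{I_0}^T\zeta_{je}&&(j\notin I_0).
\end{aligned}\tag{1}
$$

The noises $\varepsilon\sim N(0,\sigma_y^2)$ and $\xi_j\sim N(0,\sigma_{je}^2)$ are independent, with known variances. We rescale so that $\sigma_y=1$ and $\sum_ew_e\sigma_{je}^2=1$ for every $j$.

The target is the minimal invariant set $I_0$. It has size $s$, and $\beta_{\min}=\min_{k\in I_0}|\beta_k|>0$. An irrelevant predictor is the case $g_j=0$. Define

$$
B_e=\operatorname{Var}_e(x_{I_0}^T\beta),\qquad V_e=1+B_e,\qquad c_{je}=\operatorname{Cov}_e(x_j,y).
$$

Thus $B_e$ is the signal-to-noise ratio, and $\|\beta\|^2=\sum_ew_eB_e$. For $j\notin I_0$, let

$$
q_{je}=\operatorname{Var}_e(g_j),\qquad q_j=\sum_ew_eq_{je},\qquad\bar\alpha_j=\sum_ew_e\alpha_{je},
$$

and put $q_{\min}=\min_{j\notin I_0}q_j$. A minimum over the empty set is $\infty$.

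Bold symbols denote samples stacked into vectors of length $N$. An added subscript $e$ selects the block from environment $e$. The matrices $\mathbf X_J$ and $\boldsymbol\Xi_J$ have columns $\mathbf x_j$ and $\boldsymbol\xi_j$, $j\in J$.

### 2.2 The dependence ratio

The causes reach a spurious predictor through the response and also directly. We compare the sizes of these two contributions.

**Definition 1.** The dependence ratio is at most $\kappa$ if

$$
\operatorname{Var}_e(x_{I_0}^T\zeta_{je})\le\kappa^2\alpha_{je}^2B_e\qquad\text{for all }j\notin I_0\text{ and all }e.\tag{2}
$$

The value $\kappa=\infty$ means that there is no restriction.

This is a scale-free form of Assumption 4(iv) in [1]. Exact cancellation first becomes possible at $\kappa=1$. BEIR will turn out to have the smaller threshold

$$
\kappa^*(B)=\frac{\sqrt{1+B}}{1+\sqrt{1+B}}\in(1/2,1),\qquad B>0.\tag{3}
$$

## 3 The Competitive Posterior

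### 3.1 Prior and working likelihood

For a candidate set $I$, BEIR fits (1) with $I$ in place of $I_0$ and with every $\zeta_{je}$ set to zero. Under the prior, each index belongs to $I$ independently with probability $\gamma$. Given $I$, the coefficients are independent, with $\beta_k\sim N(0,\tau_k^2)$ for $k\in I$ and $\alpha_{je}\sim N(0,\sigma_{je}^2\eta^2)$ for $j\notin I$. We let $\tau_k$ depend on $k$, which covers a common slab scale before rescaling.

Define

$$
Z_{je}=\frac{\mathbf x_{je}^T\mathbf y_e}{\sigma_{je}\|\mathbf y_e\|},\qquad
\omega_e=\frac{\eta^2\|\mathbf y_e\|^2}{1+\eta^2\|\mathbf y_e\|^2}.
$$

Integrating out $\alpha_{je}$ gives the Bayes factor $F_{je}=(1-\omega_e)^{1/2}\exp(\omega_eZ_{je}^2/2)$ of the spurious role against pure noise. Integrating out $\beta$ gives $\mathcal L(I)$, the density of $N(0,\mathrm{Id}+\sum_{j\in I}\tau_j^2\mathbf x_j\mathbf x_j^T)$ at $\mathbf y$. The BEIR posterior is therefore

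$$
\Pi(I\mid\mathcal D)\propto\Big(\frac{\gamma}{1-\gamma}\Big)^{|I|}\mathcal L(I)\prod_{j\in I}\prod_eF_{je}^{-\lambda_e},\tag{4}
$$

with $\lambda_e=1$. Other powers $\lambda_e$ appear in Section 5.

### 3.2 The effective penalty

The right side of (4) equals $\exp\{-\Phi(I)/2\}$, where

$$
\Phi(I)=-2\log\mathcal L(I)+\sum_{j\in I}(L_j+\Lambda),\qquad L_j=\sum_e\lambda_e\omega_e(Z_{je}^2-1),
$$

$$
\Lambda=2\log\frac{1-\gamma}{\gamma}+\sum_e\lambda_e\{\omega_e+\log(1-\omega_e)\}.\tag{5}
$$

**Remark 1 (Calibration).** The penalty $\Lambda$ is observable, and any desired value is obtained by solving (5) for $\gamma$. Our theorems hold simultaneously in $\gamma$, so this empirical Bayes choice is permitted. For an irrelevant predictor, $L_j$ has mean zero and fluctuations of order $\sqrt E$. This is why the price of many environments is $\sqrt E$ rather than $E$.

## 4 Theoretical Guarantees

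### 4.1 Posterior behavior in high dimensions

Fix a constant $K\ge2$.

**Assumption 1.** For all $j$ and $e$, $K^{-1}\le\sigma_{je}^2\le K$ and $B_e\le K$.

The first part makes noise levels comparable across environments. The second is the population form of Assumption 1(ii) in [1].

**Assumption 2.** For all $j$, $K^{-1}\le\tau_j^2\le N^K$. Also $\eta^2\ge K^{-1}$.

This includes the slab scales used in [1].

**Assumption 3.** For all $e$, $B_e\ge K^{-1}$.

Individual causes may be weak, but their total effect may not vanish. This condition is absent from [1]. Theorem 6(b) shows that it cannot simply be dropped.

For $j\notin I_0$ and $M\subseteq I_0$, let

$$
h_j(M)=\sum_ew_e\Big(\alpha_{je}+\frac1{V_e}\sum_{k\in M}\zeta_{jek}\beta_k\sigma_{ke}^2\Big).
$$

**Assumption 4.** For some $\delta\in(0,1)$, all $j\notin I_0$ and all $M\subseteq I_0$,

$$
\sum_ew_e\frac{c_{je}^2}{\sigma_{je}^2V_e}\ge h_j(M)^2+\delta q_j.
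$$

The left side averages squares, whereas $h_j(M)$ is a signed average. Sign changes across environments therefore help. Irrelevant predictors satisfy the condition trivially, and Corollary 2 gives a simple sufficient condition.

Throughout, $\ell\ge\log(pN)$ is a free confidence parameter and

$$
\psi=\ell+\sqrt{E\ell}.
$$

**Theorem 1 (Invariant selection in high dimensions).** Under Assumptions 1–4, there are $c,C>0$, depending only on $(K,\delta)$, with the following property. Suppose $n_{\min}\ge C\ell$ and $N\ge Cs\ell$. With probability at least $1-C\exp(-\ell)$, for every $\gamma$ such that

$$
\Delta:=\min\{cN\beta_{\min}^2-\Lambda,\ cNq_{\min}+\Lambda\}\ge C\psi,
$$

the BEIR posterior satisfies

$$
\Pi(I_0\mid\mathcal D)\ge\frac1{1+\exp(-\Delta/8)}.
$$

The posterior ranges over all $2^p$ sets, and $p$, $s$ and $E$ may all grow. Taking $\Lambda=C\psi$ removes every requirement on $q_{\min}$.

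We say that a posterior *selects $I_0$ at level $\ell$* if it gives $I_0$ mass at least $1-\exp(-\ell)$, outside an event of probability at most a constant times $\exp(-\ell)$.

**Corollary 2 (One-step recovery).** Let Assumptions 1–3 hold, and let (2) hold with $\kappa\le\min_e\kappa^*(B_e)-\delta_1$ for some $\delta_1>0$. Then Assumption 4 holds with $\delta$ depending only on $(K,\delta_1)$. For constants $C_1,C_2$ depending only on $(K,\delta_1)$, BEIR with $\Lambda=C_1\psi$ selects $I_0$ at level $\ell$ whenever

$$
n_{\min}\ge C_2\ell,\qquad\beta_{\min}^2\ge C_2\frac{\ell+\sqrt{E\ell}}N.
$$

In particular, $\kappa\le1/2$ always suffices under Assumptions 1–3. No second selection stage is needed.

**Remark 2 (The regime of [1]).** Suppose $n_{\min}\asymp N$ and $p\le N$, and use the hyperparameters of [1]. Then $|\Lambda|=O(\log N)$ except on an exponentially unlikely event. If the two minimum signal conditions of [1] hold with large constants, Theorem 1 gives their posterior bound with polynomially small failure probability. Theorem 6(c) shows that an exponentially small probability is impossible at that signal level. If $\beta_{\min}$ and $q_{\min}$ are bounded below, we may take $\ell\asymp N$. The failure probability and the remaining posterior mass are then both exponentially small.

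### 4.2 Selection bias from cancellation

The threshold in Corollary 2 cannot be raised.

**Proposition 3 (Sharpness).** Fix $B>0$, $\kappa>\kappa^*(B)$ and $E$, and let $n_e=N/E$. There is a fixed model with $p=2$, $I_0=\{1\}$, $B_e=B$ and dependence ratio at most $\min(\kappa,1)$ such that

$$
\Pi(I_0\mid\mathcal D)\xrightarrow{\mathrm P}0\qquad(N\to\infty)
$$

whenever Assumption 2 holds and $\Lambda=o_{\mathrm P}(N)$. The same limit holds for every model in a neighborhood of this one.

Given any constant $C_\zeta$ in Assumption 4(iv) of [1], this example satisfies that assumption once $B<1/C_\zeta$. For $E\ge2$, its neighborhood contains heterogeneous models in which only $\{1\}$ gives an invariant conditional law of $y$. Theorem 2 of [1] therefore needs a condition tying $C_\zeta$ to the signal-to-noise ratio.

## 5 Refinement for Strong Dependence

### 5.1 Tempering and screening

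In Proposition 3, a spurious predictor improves the regression by more than it pays. We raise the payment by taking

$$
\lambda_e=\mu\|\mathbf y_e\|^2/n_e,\qquad\mu\in(0,1).
$$

We also use the independence of the causes. Call $I$ *admissible* if

$$
\|\mathbf X_J\|_{\mathrm{op}}^2\le N+12K\sqrt{N|J|\ell}\quad\text{for }J=I\text{ and every singleton }J\subseteq I.\tag{6}
$$

The singleton part is the variance comparison used for causal ordering in [8]. Let $\widetilde\Pi$ be (4) with the new powers, restricted to admissible sets and renormalized. It is a generalized posterior in the spirit of [16].

**Theorem 4 (Selection under arbitrary dependence).** Let Assumptions 1–2 hold and fix $\mu,\delta\in(0,1)$. There is $C$, depending only on $(K,\mu,\delta)$, with the following property. Call $j\notin I_0$ *ambiguous* if both

$$
q_j\le C\sqrt{\ell/N}\qquad\text{and}\qquad\mu\sum_ew_e\frac{c_{je}^2}{\sigma_{je}^2}<\bar\alpha_j^2+\delta q_j.
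$$

Let $q_*$ be the largest $q_j$ among ambiguous predictors, or zero if there are none. Suppose $n_{\min}\ge C\ell$ and $N\ge Cs\ell$. With probability at least $1-C\exp(-\ell)$, for every $\gamma$ such that

$$
\widetilde\Delta:=\min\Big\{\frac{1-\mu}2N\beta_{\min}^2-\Lambda,\ \Lambda-2Nq_*\Big\}\ge C\psi,
$$

we have $\widetilde\Pi(I_0\mid\mathcal D)\ge1/\{1+\exp(-\widetilde\Delta/8)\}$.

Cancellation now matters only for weak spurious predictors. In a fixed model with fixed proportions $w_e$ and $\ell=o(N)$, no predictor is ambiguous for large $N$, whatever the $\zeta_{je}$ are.

**Corollary 5 (Uniform rates).** Let Assumptions 1–2 hold. There are constants $C_1,C_2$ such that, if $n_{\min}\ge C_2\ell$, then $\widetilde\Pi$ selects $I_0$ at level $\ell$ in each of the following cases.

(i) Assumption 3 holds, (2) holds with $\kappa<1$, $\mu=K/(K+1-\kappa)$, $\Lambda=C_1\psi$ and $\beta_{\min}^2\ge C_2\psi/N$.

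(ii) The $\alpha_{je}$ and $\zeta_{je}$ are arbitrary, $\mu=1/2$, $\Lambda=C_1\sqrt{N\ell}$ and $\beta_{\min}^2\ge C_2\sqrt{\ell/N}$.

The constants depend only on $(K,\kappa)$ in (i), and only on $K$ in (ii).

### 5.2 Minimax optimality

Let $n_e=N/E$. Let $\mathcal P(\kappa,b)$ be the class of models (1) satisfying Assumptions 1 and 3, condition (2), and $\beta_{\min}\ge b$.

**Theorem 6 (Lower bounds).** Let $0<b\le1$.

(a) If $p\ge17$, every estimator has $\sup_{\mathcal P(\kappa,b)}\mathbb P(\hat I\ne I_0)\ge1/2$ under any one of these conditions:

1. $b^2\le\log(p-1)/(2N)$;
2. $0<\kappa<1$ and $b^2\le\kappa^2\sqrt{E\log(p-1)}/(22N)$;
3. $\kappa\ge1$ and $b^2\le\sqrt{\log(p-1)/N}$.

(b) If Assumption 3 is removed from the class, the same conclusion holds for $p\ge17$, $\kappa=0$ and $b^2\le\sqrt{\log(p-1)/N}$.

(c) For $p=3$, there are two models in $\mathcal P(0,b)$, with all $\alpha_{je}=b$, such that every estimator errs with probability at least $\exp(-3Nb^2)/4$ under one of them.

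Take $\ell=\log(pN)$, and suppose $\log N=O(\log p)$ and $N/E\gtrsim\log p$. Part (a) then matches Corollary 5 up to constants for every fixed $\kappa>0$. Since $\kappa^*$ is increasing, Corollary 2 and Proposition 3 give the remaining entries of the table in Section 1.2.

## 6 Discussion

In model (1) under Assumptions 1–3, two thresholds govern selection. The threshold $\kappa^*$ comes from the BEIR working likelihood, and tempering with screening overcomes it. The threshold $\kappa=1$ applies to every method. For bounded $E$ and $\log N=O(\log p)$, it changes the smallest detectable coefficient from $(\log p/N)^{1/2}$ to $(\log p/N)^{1/4}$.

Several questions remain. Like the theorem of [1], our results assume known noise variances and independent Gaussian causes. The proofs use both, and we make no claim for inverse gamma variance priors. The tuning depends on $K$ and on a bound for $\kappa$, and the constants are not optimized. We do not settle the behavior of BEIR at $\kappa=\kappa^*$, or the optimal dependence on $E$ at $\kappa=0$. Finally, the results concern exact posteriors and give no mixing time for a sampler.

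## Supplementary Materials

### S1 A uniform comparison of models

Write $\langle u,v\rangle=\sum_ew_e\mathbb E_e(uv)$. For a candidate set $I$, put

$$
M=I_0\setminus I,\qquad S=I_0\setminus M,\qquad T=I\setminus I_0,\qquad m=|M|+|T|,
$$

and let $f_M=x_M^T\beta_M$. The scaling gives $\langle f_M,f_M\rangle=\|\beta_M\|^2$. Let $\lambda_e^*=1$ for $\Pi$ and $\lambda_e^*=\mu V_e$ for $\widetilde\Pi$, and define

$$
\chi_j^2=\sum_ew_e\lambda_e^*\frac{c_{je}^2}{\sigma_{je}^2V_e},\qquad j\in[p].
$$

For each $M\subseteq I_0$, fix a *dual variable* $d_M$. In each environment it is a nonrandom linear combination of $\varepsilon$ and $f_M$. We require that $v_M=\varepsilon+f_M-d_M$ satisfy

$$
\mathbb E_ev_M^2\le3K\|\beta_M\|^2\quad\text{for all }e,\tag{7}
$$

and we put $G_M=\|\beta_M\|^2-\langle v_M,v_M\rangle$.

**Lemma S1.** Under Assumptions 1–2, there are $\rho_0,C_0>0$, depending only on $K$, with the following property. Let $0<\rho\le\rho_0$, $\ell\le\rho^2n_{\min}$ and $s\ell\le\rho^2N$. With probability at least $1-C_0\exp(-\ell)$, both statements below hold.

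(a) For all $I$ and $\gamma$, with $U=\sum_{j\in T}\langle d_M,g_j\rangle^2$,

$$
\begin{aligned}
\Phi(I)-\Phi(I_0)\ge{}&N\Big(G_M-\sum_{k\in M}\chi_k^2-C_0\rho\|\beta_M\|^2\Big)+N\sum_{j\in T}(\chi_j^2-C_0\rho q_j)\\
&-NU+(|T|-|M|)\Lambda-C_0\rho^{-2}m\psi.
\end{aligned}\tag{8}
$$

(b) The set $I_0$ is admissible. For every admissible $I$, (8) also holds with $U=C_0\rho$, and $q_j\le C_0\sqrt{\ell/N}$ for all $j\in T$.

*Proof.* Here $C$ denotes constants depending only on $K$. We use Gaussian tail bounds and two standard facts.

For independent standard normal $W_i$ and weights $a_i\ge0$, Lemma 1 of [17] gives

$$
\mathbb P\Big(\Big|\sum_ia_i(W_i^2-1)\Big|>2\|a\|_2\sqrt z+2\|a\|_\infty z\Big)\le2\exp(-z).\tag{9}
$$

The unit sphere of $\mathbb R^k$ contains a net of at most $9^k$ points $t$ on which $\max_t|t^TAt|\ge\|A\|_{\mathrm{op}}/2$ for every symmetric $A$ [18, Chapter 4].

Taking $\rho_0\le1/6$ forces $N\ge18$ and $\ell\ge\log36$. For union bounds, there are at most $\exp(\ell)$ pairs $(j,e)$, at most $\exp(\rho^2N)$ sets $M$, and at most $\exp(m\ell)$ sets $I$ with a given $m$. Each family of events below fails with probability at most $C\exp(-\ell)$. None involves $\gamma$. Inequality (8) is trivial for $I=I_0$, so we assume $m\ge1$.

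**Step 1: basic events.** Apply (9) with $z=2\ell$. For all $e$ and $j\notin I_0$,

$$
\|\mathbf y_e\|^2=(1\pm C\rho)n_eV_e,\qquad\|\mathbf g_{je}\|^2=(1\pm C\rho)n_eq_{je}.\tag{10}
$$

For a unit vector $t$, the entries of $\boldsymbol\Xi_Jt$ are independent. Their variances are at most $K$ and sum to $N$. The net bound and (9), with $z=2|J|\ell\le N$, give

$$
\|\boldsymbol\Xi_J^T\boldsymbol\Xi_J-N\,\mathrm{Id}\|_{\mathrm{op}}\le12K\sqrt{N|J|\ell}\tag{11}
$$

for $J=I_0$ and all singletons $J\subseteq[p]$. Since $\mathbf X_{I_0}=\boldsymbol\Xi_{I_0}$, the set $I_0$ is admissible.

Let $P_J$ project onto the column space of $\mathbf X_J$, and put $\mathbf D=(\mathrm{Id}-P_S)\mathbf d_M$. The vector $\mathbf d_M$ is independent of $\mathbf X_S$, and its entries have variance at most $C$ by (7). Applying (9) with $z=2\rho^2N$ gives, for all $M$,

$$
\|\mathbf v_M\|^2\le N\langle v_M,v_M\rangle+C\rho N\|\beta_M\|^2,\qquad
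\|\mathbf d_M\|^2\le CN,\qquad\|P_S\mathbf d_M\|^2\le C\rho^2N.\tag{12}
$$

Next take $z=2m\ell$. Condition on $\mathbf X_{I_0}$ for the first bound below, and on $(\mathbf X_{I_0},\boldsymbol\varepsilon)$ for the second. For all $I$,

$$
\|(P_{I_0}-P_S)\boldsymbol\varepsilon\|^2\le Cm\ell,\qquad\sum_{j\in T}(\mathbf D^T\boldsymbol\xi_j)^2\le CNm\ell.\tag{13}
$$

Finally, $|\mathbf g_j^T\boldsymbol\xi_j|\le C\sqrt\ell\,\|\mathbf g_j\|$ for all $j\notin I_0$. With (10) and (11), this gives

$$
\|\mathbf x_j\|^2\ge N+Nq_j/4-C\sqrt{N\ell}.
$$

Comparison with (6) proves the bound on $q_j$ in (b).

**Step 2: inner products with spurious signals.** Fix $M$ and $j\notin I_0$. In environment $e$, write $d_M=\phi_eg_j+d'$, where $\phi_e=\mathbb E_e(d_Mg_j)/q_{je}$, or $\phi_e=0$ if $q_{je}=0$. Then $d'$ is independent of $g_j$ and has variance at most $C$. By (10),

$$
\Big|\sum_e\phi_e\|\mathbf g_{je}\|^2-N\langle d_M,g_j\rangle\Big|\le C\rho\sum_en_e\sqrt{q_{je}}\le C\rho N\sqrt{q_j}.
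$$

Given $\mathbf g_j$, the bound $|\mathbf g_j^T\mathbf d'|\le C\rho\sqrt N\|\mathbf g_j\|$ fails with probability at most $2\exp(-3\rho^2N)$. It therefore holds for all $(M,j)$. By (12), $|\mathbf g_j^TP_S\mathbf d_M|$ obeys the same bound. Hence

$$
|\mathbf D^T\mathbf g_j|\le N|\langle d_M,g_j\rangle|+C\rho N\sqrt{q_j}.\tag{14}
$$

**Step 3: omitted causes.** Let $R(I)=\|(\mathrm{Id}-P_I)\mathbf y\|^2$. Then

$$
R(S)-R(I_0)=\|(\mathrm{Id}-P_S)\mathbf f_M+(P_{I_0}-P_S)\boldsymbol\varepsilon\|^2.
$$

By (11), $\|(\mathrm{Id}-P_S)\mathbf f_M\|^2\ge(1-C\rho)N\|\beta_M\|^2$. Also

$$
2\mathbf D^T\mathbf y-\|\mathbf D\|^2=R(S)-\|(\mathrm{Id}-P_S)\mathbf v_M\|^2.
$$

Use $\|a+b\|^2\ge(1-\rho)\|a\|^2-\rho^{-1}\|b\|^2$, together with (12) and (13). This yields

$$
2\mathbf D^T\mathbf y-\|\mathbf D\|^2\ge R(I_0)+NG_M-C\rho N\|\beta_M\|^2-C\rho^{-1}m\ell.\tag{15}
$$

**Step 4: false inclusions.** First suppose $|T|\le k_0:=\lfloor\rho^2N/\ell\rfloor$. Let $P$ project onto the span of $\boldsymbol\varepsilon$, $\mathbf d_M$, the columns of $\mathbf X_{I_0}$, and the $\mathbf g_j$ with $j\in T$. This projection is independent of $\boldsymbol\Xi_T$. Its rank is at most $s+|T|+2\le4\rho^2N$.

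Given $P$ and a unit vector $t$, the variable $\|(\mathrm{Id}-P)\boldsymbol\Xi_Tt\|^2$ is a weighted sum of chi-squares. The weights lie in $[0,K]$, and their sum lies in $[(1-4K\rho^2)N,N]$. There are at most $(18p)^{k_0}\le\exp(\rho^2N)$ choices of $T$ together with a net point. Apply (9) with $z=3\rho^2N$, and then the net bound. For all such $T$, all $M$ and all $t$,

$$
\|(\mathrm{Id}-P)\mathbf X_Tt\|^2=\|(\mathrm{Id}-P)\boldsymbol\Xi_Tt\|^2\ge(1-C\rho)N\|t\|^2.\tag{16}
$$

Consider any residual $\mathbf r=\mathbf y-\mathbf X_S\theta-\mathbf X_Tt$. Since $P\mathbf D=\mathbf D$, we have $\|P\mathbf r\|^2\ge2\mathbf D^T\mathbf r-\|\mathbf D\|^2$. Since $\mathbf D^T\mathbf X_S=0$, adding (16) gives

$$
\|\mathbf r\|^2\ge2\mathbf D^T\mathbf y-\|\mathbf D\|^2-2t^T\mathbf X_T^T\mathbf D+(1-C\rho)N\|t\|^2.
$$

Minimizing over $\theta$ and $t$,

$$
R(I)\ge2\mathbf D^T\mathbf y-\|\mathbf D\|^2-(1+C\rho)\|\mathbf X_T^T\mathbf D\|^2/N.\tag{17}
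$$

Combine (13), (14) and $|\langle d_M,g_j\rangle|\le C\sqrt{q_j}$ with the inequality $(a+b)^2\le(1+\rho)a^2+(1+\rho^{-1})b^2$. The last quantity subtracted in (17) is then at most

$$
N\sum_{j\in T}\langle d_M,g_j\rangle^2+C\rho N\sum_{j\in T}q_j+C\rho^{-1}m\ell.
$$

There is a second bound when $I$ is admissible. Since $|I|\ell\le2\rho^2N$, (6) gives $\|\mathbf X_Tt\|^2\le(1+C\rho)N\|t\|^2$. Subtracting (16) gives $\|P\mathbf X_T\|_{\mathrm{op}}^2\le C\rho N$. Because $P\mathbf D=\mathbf D$, the same quantity is at most $C\rho N$.

For either choice of $U$, (15) and (17) now imply

$$
R(I)-R(I_0)\ge NG_M-NU-C\rho N\Big(\|\beta_M\|^2+\sum_{j\in T}q_j\Big)-C\rho^{-2}m\ell.\tag{18}
$$

If $|T|>k_0$, then $N\le\rho^{-2}m\ell$. In that case (18) follows directly from $R(I)\ge0$, $R(I_0)\le CN$, $G_M\le K$ and $U\ge0$.

**Step 5: evidence for the spurious role.** Condition on a response vector satisfying (10), and put $a_e=\lambda_e\omega_e$. Since $1-\omega_e\le C/n_e$, we have $a_e=(1\pm C\rho)\lambda_e^*\le C$. For fixed $j$, write $Z_{je}=\vartheta_{je}+\varsigma_{je}W_e$, where the $W_e$ are independent standard normal variables and

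$$
\vartheta_{je}=\frac{c_{je}\|\mathbf y_e\|}{\sigma_{je}V_e},\qquad\varsigma_{je}^2=\frac{\operatorname{Var}_e(x_j\mid y)}{\sigma_{je}^2}.
$$

By (1), $\varsigma_{je}\le1$ for $j\in I_0$ and $\varsigma_{je}\ge1$ for $j\notin I_0$. In this step only, put $q_{je}=q_j=\beta_j^2$ for $j\in I_0$. For every $j$, we then have

$$
\vartheta_{je}^2\le Cn_eq_{je},\qquad\varsigma_{je}^2\le1+Kq_{je},\qquad\chi_j^2\le Cq_j.
$$

Expand

$$
L_j=\sum_ea_e\vartheta_{je}^2+2\sum_ea_e\vartheta_{je}\varsigma_{je}W_e+\sum_ea_e(\varsigma_{je}^2W_e^2-1).
$$

The first term is $N\chi_j^2\pm C\rho Nq_j$. The second is Gaussian, with variance at most

$$
C\sum_en_eq_{je}(1+q_{je})\le CNq_j+C(Nq_j)^2/n_{\min}.
$$

Simultaneously in $j$, its absolute value is therefore at most $C\rho Nq_j+C\ell/\rho$.

The third term is at most $\sum_ea_e(W_e^2-1)$ for $j\in I_0$, and at least that sum for $j\notin I_0$. By (9), that sum lies in $[-C\psi,C\psi]$ for all $j$. Thus

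$$
\begin{aligned}
L_k&\le N\chi_k^2+C\rho N\beta_k^2+C\psi/\rho&&(k\in I_0),\\
L_j&\ge N\chi_j^2-C\rho Nq_j-C\psi/\rho&&(j\notin I_0).
\end{aligned}\tag{19}
$$

**Step 6: the slab.** Up to a common constant,

$$
-2\log\mathcal L(I)=\min_\theta\Big\{\|\mathbf y-\mathbf X_I\theta\|^2+\sum_{j\in I}\frac{\theta_j^2}{\tau_j^2}\Big\}+\log\det\Big(\mathrm{Id}+\sum_{j\in I}\tau_j^2\mathbf x_j\mathbf x_j^T\Big).
$$

The minimum is at least $R(I)$. At $I_0$ it is at most $R(I_0)+C$, because (10) and (11) bound the norm of the least squares estimator.

Adding a column $k$ raises the log determinant by an amount in $[0,\log(1+\tau_k^2\|\mathbf x_k\|^2)]$. For $k\in I_0$, this is at most $C\ell$. Comparing both $I$ and $I_0$ with $S$ gives

$$
-2\log\{\mathcal L(I)/\mathcal L(I_0)\}\ge R(I)-R(I_0)-Cm\ell.
$$

Together with (18) and (19), this proves (8). ∎

### S2 Proofs for Section 4

**Proof of Theorem 1.** Let $B_{Me}=\operatorname{Var}_e(f_M)$, so that $V_e=1+B_{Me}+B_{Se}$. In environment $e$, define

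$$
d_M^0=\Big(1-\frac{B_{Me}}{V_e}\Big)\varepsilon+\frac{f_M}{V_e}.
$$

Direct calculation gives

$$
\mathbb E_e(d_M^0y)=\mathbb E_e\{d_M^0(\varepsilon+f_M)\}=1,\qquad
\mathbb E_e\{(d_M^0)^2\}=1-\frac{B_{Me}}{V_e}-\frac{B_{Me}B_{Se}}{V_e^2}.\tag{20}
$$

It follows that $\langle d_M^0,g_j\rangle=h_j(M)$. By Cauchy–Schwarz, $h_j(M)^2\le q_j$. Put

$$
A=\sum_ew_e\frac{B_{Me}}{V_e}=\sum_{k\in M}\chi_k^2,\qquad A'=\sum_ew_e\frac{B_{Me}B_{Se}}{V_e^2},\qquad\nu=\frac\delta6,
$$

and take $d_M=(1+\nu A)d_M^0$.

By (20), $\mathbb E_e\{(\varepsilon+f_M-d_M^0)^2\}\le B_{Me}\le K\|\beta_M\|^2$. Also $A^2\le A\le\|\beta_M\|^2$. Hence $\mathbb E_ev_M^2\le(2K+2)\|\beta_M\|^2$, which gives (7). Again by (20),

$$
G_M=(1+\nu A)^2(A+A')-\nu^2A^2\ge A+A'+\nu A^2.
$$

Assumption 1 gives

$$
A\ge\frac{\|\beta_M\|^2}{K+1},\qquad A'\ge\frac{\|\beta_M\|^2\|\beta_S\|^2}{K(K+1)^2}.
$$

Assumption 3 gives $\|\beta_M\|^2+\|\beta_S\|^2\ge1/K$. Therefore

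$$
G_M-\sum_{k\in M}\chi_k^2\ge2c\|\beta_M\|^2,\qquad c=\frac{\delta}{12K^2(K+1)^2}.
$$

For $j\notin I_0$, we have $\langle d_M,g_j\rangle^2\le h_j(M)^2+3\nu q_j$. Assumption 4 then yields

$$
\chi_j^2-\langle d_M,g_j\rangle^2\ge\delta q_j/2\ge2cq_j.
$$

Apply Lemma S1 with $\rho=\min(\rho_0,c/C_0)$. If the constant $C$ of the theorem is large enough, then

$$
\Phi(I)-\Phi(I_0)\ge\sum_{k\in M}(cN\beta_k^2-\Lambda)+\sum_{j\in T}(cNq_j+\Lambda)-C_0\rho^{-2}m\psi\ge\frac{m\Delta}2,
$$

and $\Delta\ge8\log(2p)$. Consequently,

$$
\sum_{I\ne I_0}\frac{\Pi(I\mid\mathcal D)}{\Pi(I_0\mid\mathcal D)}\le\sum_{m\ge1}p^m\exp(-m\Delta/4)\le2p\exp(-\Delta/4)\le\exp(-\Delta/8).\tag{21}
$$

This proves the theorem. ∎

**Proof of Corollary 2.** Put $u_j=\sum_ew_e\alpha_{je}^2/\sigma_{je}^2$. For any $\kappa\le1$, (2) gives $q_{je}\le4V_e\alpha_{je}^2$. This bound and Cauchy–Schwarz give, respectively,

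$$
q_j\le4K(K+1)u_j,\qquad\bar\alpha_j^2\le u_j.\tag{22}
$$

Fix $j$, $e$ and $M$. Let $z_J=\sum_{k\in J}\zeta_{jek}\beta_k\sigma_{ke}^2$ and $h_e=\alpha_{je}+z_M/V_e$. Then $c_{je}=\alpha_{je}V_e+z_M+z_S$.

Changing the sign of $(\alpha_{je},\zeta_{je})$ leaves $c_{je}^2$ and $h_e^2$ unchanged, so assume $\alpha_{je}\ge0$. By (2) and Cauchy–Schwarz, $|z_M|+|z_S|\le\kappa\alpha_{je}B_e$. Hence $h_e\ge0$ and

$$
\frac{c_{je}}{\sqrt{V_e}}-h_e\ge\alpha_{je}(\sqrt{V_e}-1)-\frac{|z_M|+|z_S|}{\sqrt{V_e}}
\ge\frac{\alpha_{je}B_e}{\sqrt{V_e}}\{\kappa^*(B_e)-\kappa\}.
$$

It follows that

$$
\frac{c_{je}^2}{V_e}\ge h_e^2+\frac{\delta_1^2\alpha_{je}^2}{K^2(K+1)}.
$$

Multiply by $w_e/\sigma_{je}^2$ and sum over $e$. Since $\sum_ew_e\sigma_{je}^2=1$, we have $\sum_ew_eh_e^2/\sigma_{je}^2\ge h_j(M)^2$. By (22), Assumption 4 holds with $\delta=\delta_1^2/\{4K^3(K+1)^2\}$.

Take $C_1$ to be the constant $C\ge8$ of Theorem 1. For large $C_2$, we get $\Delta\ge C\psi\ge8\ell$. The condition $N\ge Cs\ell$ follows from $s\beta_{\min}^2\le\|\beta\|^2\le K$. ∎

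**Proof of Proposition 3.** Replace $\kappa$ by $\min(\kappa,1)$ and let $V=1+B$. With unit noise variances, take

$$
y=\sqrt B\,x_1+\varepsilon,\qquad x_2=\alpha(y-\kappa\sqrt B\,x_1)+\xi_2
$$

in every environment. The residual variance of $y$ is $1$ given $x_1$, and $1/(1+\alpha^2)$ given both predictors. Also $c_{2e}=\alpha(V-\kappa B)$.

The slab terms in Step 6 are $O_{\mathrm P}(\log N)$. The law of large numbers therefore gives

$$
\frac{\Phi(\{1,2\})-\Phi(\{1\})}N\xrightarrow{\mathrm P}\alpha^2\Big\{\frac{(V-\kappa B)^2}V-\frac1{1+\alpha^2}\Big\}.
$$

Since $\kappa^*(B)<\kappa\le1$, we have $0<V-\kappa B<\sqrt V$. The limit is thus negative for a small fixed $\alpha>0$, and $\Pi(\{1\}\mid\mathcal D)\to0$ in probability.

For general parameters, the limit is a difference of pooled residual variances plus $\chi_2^2$. It is continuous in the parameters, so it stays negative on a neighborhood. ∎

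### S3 Proofs for Section 5

**Proof of Theorem 4.** Apply Lemma S1 with $d_M=\varepsilon+f_M$, and choose $\rho\le\rho_0$ so that $37C_0\rho/\delta^2\le(1-\mu)/2$. In particular, $C_0\rho\le\delta/2$. Here $v_M=0$, and $\chi_k^2=\mu\beta_k^2$ for $k\in I_0$. Hence

$$
G_M-\sum_{k\in M}\chi_k^2=(1-\mu)\|\beta_M\|^2.
$$

Take $C\ge C_0$ and let $I$ be admissible. By Lemma S1(b), each $j\in T$ satisfies

$$
\chi_j^2\ge\bar\alpha_j^2+\delta q_j\qquad\text{or}\qquad q_j\le q_*.\tag{23}
$$

Suppose first that $\|\beta_M\|\le\delta/6$. We have $\langle\varepsilon,g_j\rangle=\bar\alpha_j$, $|\bar\alpha_j|\le\sqrt{q_j}$ and $|\langle f_M,g_j\rangle|\le\|\beta_M\|\sqrt{q_j}$. Thus $\langle d_M,g_j\rangle^2\le\bar\alpha_j^2+\delta q_j/2$. Under either alternative in (23),

$$
\chi_j^2-C_0\rho q_j-\langle d_M,g_j\rangle^2\ge-2q_*.
$$

In this case we use (8) as stated in part (a).

Suppose next that $\|\beta_M\|>\delta/6$. We use (8) with $U=C_0\rho\le36C_0\rho\delta^{-2}\|\beta_M\|^2$. By (23), $\chi_j^2-C_0\rho q_j\ge-2q_*$.

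In both cases, for $C$ large enough,

$$
\Phi(I)-\Phi(I_0)\ge\sum_{k\in M}\Big(\frac{1-\mu}2N\beta_k^2-\Lambda\Big)+|T|(\Lambda-2Nq_*)-C_0\rho^{-2}m\psi\ge\frac{m\widetilde\Delta}2.
$$

The set $I_0$ is admissible, so the summation (21) completes the proof. ∎

**Proof of Corollary 5.** In (i), condition (2) and Assumption 3 give

$$
|c_{je}|\ge|\alpha_{je}|\{1+(1-\kappa)B_e\}\ge|\alpha_{je}|/\mu.
$$

By (22),

$$
\mu\sum_ew_e\frac{c_{je}^2}{\sigma_{je}^2}\ge\frac{u_j}\mu\ge\bar\alpha_j^2+\frac{1-\kappa}{4K^2(K+1)}\,q_j.
$$

Take $\delta$ to be the coefficient of $q_j$. Then no predictor is ambiguous, and Theorem 4 applies with $q_*=0$ and $C_1=C\ge8$.

In (ii), take $\delta=1/2$. We always have $Nq_*\le C\sqrt{N\ell}$. Also $\psi\le2\sqrt{N\ell}$, because $E,\ell\le N$. With $C_1=4C$, this gives $\Lambda-2Nq_*\ge C\psi$.

In both cases, a large $C_2$ ensures $\widetilde\Delta\ge C\psi$. It also ensures $N\ge Cs\ell$, since $s\beta_{\min}^2\le K$. ∎

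**Proof of Theorem 6.** We use two standard testing bounds [19, Chapter 2].

- For laws $P_1,\dots,P_J$ and any law $Q$, the average error of a test is at least $1-\{\max_i\mathrm{KL}(P_i\|Q)+\log2\}/\log J$.
- For two laws, the larger error probability is at least $\exp\{-\mathrm{KL}(P_1\|P_2)\}/4$.

Set all noise variances to one and let $n=N/E$. Under hypothesis $k\in\{2,\dots,p\}$, let

$$
I_0=\{1,k\},\qquad y=x_1+bx_k+\varepsilon.
$$

Then $B_e=1+b^2\in[1,2]$, and the law of $(x_1,y)$ does not depend on $k$. Put $r=y-x_1$, $v=1/(1+b^2)$ and $b'=bv$. Given $(\mathbf x_1,\mathbf y)$, column $k$ has law $Q_1=N(b'\mathbf r,v\,\mathrm{Id})$.

We generate the other columns $j\ge2$ independently from a conditional law $Q_0$ that depends only on $(\mathbf x_1,\mathbf y)$. Let $Q$ be the joint law under which all columns $j\ge2$ are generated from $Q_0$. Every hypothesis has the same divergence from $Q$, namely $\mathcal K=\mathbb E\,\mathrm{KL}(Q_1\|Q_0)$. For $p\ge17$, the error is at least $1/2$ whenever $\mathcal K\le\frac14\log(p-1)$.

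*Condition 1.* Make the other predictors irrelevant. Then $\mathcal K=\frac N2\log(1+b^2)\le Nb^2/2$.

*Condition 3.* Let $x_j=b'y-b'x_1+\xi_j$, which has dependence ratio at most one. Then $Q_0=N(b'\mathbf r,\mathrm{Id})$, and

$$
\mathcal K=\frac N2\Big\{\log(1+b^2)-\frac{b^2}{1+b^2}\Big\}\le\frac{Nb^4}4.\tag{24}
$$

*Condition 2.* Let $H=b'(1+1/\kappa)\le2b/\kappa$, and take

$$
x_j=(b'\pm H)y-b'x_1+\xi_j,
$$

with independent uniform signs for the pairs $(j,e)$. Since $|b'\pm H|\ge b'/\kappa$, every choice of signs gives a model in $\mathcal P(\kappa,b)$. It suffices to bound the error under the resulting mixtures.

In environment $e$, put $\mathbf z=\mathbf x_{je}-b'\mathbf r_e$. The density of $Q_0$ relative to $N(b'\mathbf r_e,\mathrm{Id})$ is

$$
\cosh(H\mathbf y_e^T\mathbf z)\exp(-H^2\|\mathbf y_e\|^2/2).
$$

Under $Q_1$, $\mathbf y_e^T\mathbf z\sim N(0,v\|\mathbf y_e\|^2)$. Use (24), $1-v\le b^2$, and the inequality $\log\cosh t\ge t^2/2-t^4/12$. The conditional divergence in this environment is at most

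$$
\frac{nb^4}4+\frac{H^2b^2\|\mathbf y_e\|^2}2+\frac{H^4\|\mathbf y_e\|^4}4.
$$

Since $\operatorname{Var}(y)\le3$, we have $\mathbb E\|\mathbf y_e\|^2\le3n$ and $\mathbb E\|\mathbf y_e\|^4\le27n^2$. Summing over environments,

$$
\mathcal K\le\frac{115N^2b^4}{E\kappa^4}\le\frac14\log(p-1).
$$

This proves (a).

For (b), make $x_1$ irrelevant. Take $I_0=\{k\}$ and $y=bx_k+\varepsilon$, and let $x_j=b'y+\xi_j$ for the other $j\ge2$. All $\zeta_{je}$ vanish, and (24) holds with $r=y$.

For (c), use the hypotheses $I_0=\{1,k\}$ with $k=2,3$, and let the remaining predictor be $x_j=by+\xi_j$. The divergence between the two hypotheses is

$$
\mathbb E\{\mathrm{KL}(Q_1\|Q_0)+\mathrm{KL}(Q_0\|Q_1)\}
=\frac N2\Big\{\frac{b^4}{1+b^2}+(2+b^2)\Big(b^2+\frac{b^6}{1+b^2}\Big)\Big\}\le3Nb^2.
$$

The two-point bound completes the proof. ∎
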